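\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{On the converse of Hessian-free inequalities on finite sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Jensen-type inequality for gradients is known to force a Lipschitz continuous Hessian when it holds on the whole space.
We study the same question for values and gradients given at only $N$ points.
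We exhibit Hessian-free inequalities that are necessary for interpolation with an $L$-Lipschitz Hessian and, in every dimension, sufficient for interpolation with constant $C_\varepsilon(\log N)^{1/2+\varepsilon}L$.
The exponent $1/2$ is optimal for these inequalities, whereas Jensen-type inequalities can miss the true constant by a factor of order $\sqrt N$.
More generally, for each fixed $k\ge3$, we show that the best constant in Whitney's $C^{k-1,1}$ extension theorem for subsets of Hilbert space of doubling dimension at most $n$ is $n^{(k-2)/2+o(1)}$.
The main tool is a smooth approximation of a maximum, which we analyze with the Brascamp--Lieb inequality.
\end{abstract}

\section{Introduction}

Lipschitz continuity of the Hessian speeds up first-order methods for nonconvex problems, although such methods never evaluate the Hessian \cite{CDHS}.
Marumo and Takeda \cite{MT} exploit this assumption through two inequalities that contain only values and gradients.

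\begin{lemma}[Hessian-free inequalities \cite{MT}]\label{lem:MT}
Suppose that $f\colon\R^d\to\R$ has an $L$-Lipschitz Hessian. Then all points $x,y$ and all convex combinations $\sum_i\lambda_ix_i$ satisfy
\begin{gather}
\norm[\Big]{\nabla f\Big(\sum_i\lambda_ix_i\Big)-\sum_i\lambda_i\nabla f(x_i)}
\le\frac L2\sum_{i<j}\lambda_i\lambda_j\norm{x_i-x_j}^2,\label{eq:jensen}\\
\abs[\Big]{f(y)-f(x)-\tfrac12\inner{\nabla f(x)+\nabla f(y)}{y-x}}\le\frac L{12}\norm{y-x}^3.\label{eq:trap}
\end{gather}
\end{lemma}

Bo\c{t}, Dao, Liu, Louren\c{c}o and Marumo \cite{BDLLM} proved a converse: if \eqref{eq:jensen} holds on the whole space, then $f$ has an $L$-Lipschitz Hessian.
An algorithm, however, sees only finitely many points, and its analysis uses inequalities among those points.
This leads to the following question.
\begin{quote}
Which Hessian-free inequalities guarantee that $N$ values and gradients come from a function with Lipschitz Hessian? How much is lost in the constant if the dimension is unrestricted?
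\end{quote}

For Lipschitz \emph{gradients}, two-point inequalities suffice and nothing is lost \cite{Wells,LeG,ALM}. This is what makes performance estimation of first-order methods exact \cite{THG}.
For Lipschitz Hessians, exact conditions are known on the line \cite{RBHG}.
In higher dimensions one has the Whitney--Glaeser theorem \cite{Whitney,Glaeser}, but Wells \cite{Wells} showed that it fails at this order in Hilbert space.
Chang \cite{Chang} bounded its constant by a power of the dimension, which gives a loss polynomial in $N$.
We show that the loss is $(\log N)^{1/2+o(1)}$.

Write $u\odot v=\frac12(uv^\top+vu^\top)$, and let $\norm{S}_1$ be the nuclear norm of a matrix $S$.
The value $\ell=\infty$ below means that no Lipschitz condition is imposed on the gradient, and we put $\infty\cdot0=0$.

\begin{theorem}\label{thm:main}
Let $x_1,\dots,x_N\in\R^d$ be distinct, where $N\ge2$, and put $d_{ij}=x_j-x_i$.
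Let $f_i\in\R$, $g_i\in\R^d$, $L>0$ and $\ell\in(0,\infty]$. Consider the following statements.
\begin{enumerate}[$(i)$]
\item Some $f\colon\R^d\to\R$ with $\ell$-Lipschitz gradient and $L$-Lipschitz Hessian satisfies $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.
\item For all $i\ne j$,
\begin{equation}\label{eq:two}
\norm{g_j-g_i}\le\ell\norm{d_{ij}},\qquad
\abs[\big]{f_j-f_i-\tfrac12\inner{g_i+g_j}{d_{ij}}}\le\min\Big\{\frac\ell4\norm{d_{ij}}^2,\frac L{12}\norm{d_{ij}}^3\Big\}.
\end{equation}
Moreover, for all vectors $v_{ij}$ and symmetric matrices $S_{ij}$,
\begin{equation}\label{eq:new}
\sum_{i\ne j}\inner{v_{ij}}{g_j-g_i}\le
L\sum_{i\ne j}\Big(\tfrac12\norm{v_{ij}}\norm{d_{ij}}^2+\norm{S_{ij}}_1\norm{d_{ij}}\Big)+\ell\sum_i\norm{R_i}_1,
\end{equation}
where $R_i=\sum_{j\ne i}(v_{ij}\odot d_{ij}-S_{ij}+S_{ji})$.
\end{enumerate}
Then $(i)$ implies $(ii)$. Conversely, for every $\varepsilon>0$, $(ii)$ implies $(i)$ with $\ell$ and $L$ replaced by
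\[
C_\varepsilon(\log N)^{\varepsilon}\,\ell\qquad\text{and}\qquad C_\varepsilon(\log N)^{1/2+\varepsilon}L,
\]
where $C_\varepsilon$ depends only on $\varepsilon$.
For $\ell=\infty$ and unrestricted $d$, the factor in front of $L$ cannot be replaced by $o(\sqrt{\log N})$.
\end{theorem}

Inequality \eqref{eq:jensen} is the case of \eqref{eq:new} in which $x_1=\sum_j\lambda_jx_j$, $v_{1j}=\lambda_jv$, and all other multipliers vanish.
The proof shows that the whole family \eqref{eq:new} can be tested by one semidefinite program.
If a record of $N$ steps of a deterministic first-order method satisfies $(ii)$, then it is a true run of that method on a function with the slightly larger constants above.

Theorem~\ref{thm:main} comes from an extension theorem that holds at every order.
We say that a set $E$ has \emph{doubling dimension at most $n$} if, for every $r>0$, each subset of $E$ of diameter at most $2r$ is covered by at most $2^n$ sets of diameter at most $r$.
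A set of $N$ points has this property with $n=\log_2N$.
Derivatives are measured in the operator norm of multilinear forms.

\begin{theorem}\label{thm:whitney}
Let $k\ge3$ be an integer, $\varepsilon>0$ and $n\ge1$.
Let $E$ be a nonempty subset of a real Hilbert space $X$, of doubling dimension at most $n$.
Let $P_a$, $a\in E$, be continuous polynomials on $X$ of degree at most $k-1$ such that
\begin{equation}\label{eq:W}
\norm{D^j(P_a-P_b)(a)}\le L\norm{a-b}^{k-j}\qquad\forall a,b\in E,\ 0\le j<k.
\end{equation}
Then there is $f\in C^{k-1}(X)$ whose Taylor polynomial of degree $k-1$ at each $a\in E$ is $P_a$, and such that $D^{k-1}f$ is Lipschitz with constant
\[
C_{k,\varepsilon}\,n^{(k-2)/2+\varepsilon}L.
\]
Conversely, for all large $n$ there are data of this kind, on at most $2^n$ points of a Euclidean space, for which the constant must be at least $c_k\,n^{(k-2)/2}L$, where $c_k>0$.
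\end{theorem}

Every subset of $\R^d$ has doubling dimension $O(d)$, so Theorem~\ref{thm:whitney} may be compared with Chang's bound $O(d^{5m/2})$, which is for linear extension operators on $C^m$ with coordinatewise norms.
Bounds in terms of the doubling dimension were proved for Lipschitz extension in \cite{LN} and for $C^1$ extension in \cite{BDS}.

The argument of \cite{BDLLM} recovers the gradient from its scalar slices $\inner y{\nabla f}$.
Our last result shows that this cannot work on finite sets.

\begin{proposition}\label{prop:slices}
There is $c>0$ with the following property.
For every large odd $N$ there are data $(x_i,f_i,g_i)$ on $N$ points of $\R^{N-1}$ such that
\begin{enumerate}[$(i)$]
\item $f_j-f_i=\frac12\inner{g_i+g_j}{x_j-x_i}$ for all $i,j$;
\item for each unit vector $y$, some real function with $1$-Lipschitz gradient takes the value $\inner y{g_i}$ at $x_i$ for all $i$;
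\item if a map $F$ has an $L$-Lipschitz derivative and $F(x_i)=g_i$ for all $i$, then $L\ge c\sqrt N$.
\end{enumerate}
\end{proposition}

These data satisfy \eqref{eq:jensen} and \eqref{eq:trap} with $L=1$.
By $(ii)$, they also satisfy every other bound on a norm $\norm{\sum_ic_ig_i}$, $c_i\in\R$, that is valid for all maps with $1$-Lipschitz derivative.

\section{Proof of the Theorems}

We will use the following case of the Brascamp--Lieb inequality.

\begin{theorem}[{\cite[Theorem 4.1]{BL}}]\label{thm:BL}
Let $Z$ be a random vector in a Euclidean space with density $e^{-W}$, where $W\in C^2$ and $D^2W\succeq M^2\Id$ for some $M>0$.
Then $\operatorname{Cov}Z\preceq M^{-2}\Id$.
\end{theorem}

Adding a linear function to $W$ preserves the hypothesis. Hence $\xi\mapsto\log\E e^{\inner\xi{Z-\E Z}}$ has Hessian at most $M^{-2}\Id$, and so is at most $\norm\xi^2/(2M^2)$.
Writing $\norm\cdot_{L^p}$ for moment norms, we obtain
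\begin{equation}\label{eq:subg}
\norm{\inner\xi{Z-\E Z}}_{L^p}\le c_pM^{-1}\norm\xi\qquad(2\le p<\infty),
\end{equation}
where $c_p$ depends only on $p$ and $c_2=1$.

Fix $k\ge3$ and $\varepsilon\in(0,1/4)$. Constants $C$ depend only on $k$ and $\varepsilon$.
Since $n$ may be increased at the cost of a constant factor, we take it to be a large integer. Put
\[
\tau=10^{-4},\qquad\beta=3000n,\qquad M=\beta^{1/2+\varepsilon}.
\]
Then $\beta M^{-2}\to0$ as $n\to\infty$, and we assume that $\beta M^{-2}\le\tau$ and $M\le n$.
No threshold for $n$ will depend on the dimension of the space or on the data.

\subsection*{A smooth maximum}

We will glue local solutions by taking a smoothed maximum of $e^{O(n)}$ functions.
For affine functions, Gaussian noise of size $1/M$ in each coordinate smooths the maximum at the desired rate.
For curved functions this fails, because the norm of the noise grows with the dimension.
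We therefore replace each function by a tangent plane before adding the noise, and we optimize over the tangent planes.
The other ingredients are classical: log-sum-exp smoothing \cite{Nes} and a quadratic regularization in the spirit of Lasry and Lions \cite{LL}.

Call a finite family $(q_a)_{a\in I}$ of $C^\infty$ functions on a Euclidean space $H$ \emph{admissible} if, everywhere on $H$,
\[
-3\Id\preceq D^2q_a\preceq-\Id,\qquad
\norm{D^jq_a}\le M^{j-2}\quad(3\le j\le k),\qquad
\norm{\nabla q_a-\nabla q_b}\le1 .
\]
Let $\varphi_a(u)=\max_x(q_a(x)-\inner ux)$, so that $\inner u\cdot+\varphi_a(u)$ is the tangent plane of $q_a$ with slope $u$. This plane lies above $q_a$.
The map $-\nabla\varphi_a$ is the inverse of $\nabla q_a$, and differentiating this relation gives
\begin{equation}\label{eq:phi}
\tfrac13\Id\preceq D^2\varphi_a\preceq\Id,\qquad\norm{D^j\varphi_a}\le CM^{j-2}\quad(3\le j\le k).
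\end{equation}
Let $z$ be a centered Gaussian vector with covariance $M^{-2}\Id$, and define
\begin{equation}\label{eq:Phi}
\Phi(x)=\min_{(u_a)\in H^I,\ w\in H}\ \frac1\beta\,\E\log\sum_{a\in I}e^{\beta U_a},\qquad
U_a=\inner{u_a}{x+z}+\varphi_a(u_a)+\frac\tau2\norm{u_a-w}^2 .
\end{equation}
Put $\pi_a=e^{\beta U_a}/\sum_be^{\beta U_b}$ and $\lambda_a=\E\pi_a>0$.
As a function of $((u_a),w)$, the objective is at least $\max_a\E U_a$, so it is coercive.
Its Hessian is at least $\sum_a\lambda_aD^2U_a\succ0$.
Thus the minimizer is unique and is a $C^\infty$ function of $x$.
From now on $u_a,w,\pi_a,\lambda_a$ refer to the minimizer, and $\bar x_a=-\nabla\varphi_a(u_a)$ is the point of tangency.
The optimality conditions and the envelope formula are
\begin{equation}\label{eq:opt}
\bar x_a=x+\lambda_a^{-1}\E[\pi_az]+\tau(u_a-w),\qquad
w=\sum_a\lambda_au_a=\nabla\Phi(x).
\end{equation}

\begin{lemma}\label{lem:basic}
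Let $(q_a)_{a\in I}$ be admissible and let $x\in H$.
\begin{enumerate}[$(i)$]
\item $0\le\Phi(x)-\max_aq_a(x)\le\tau+\beta^{-1}\log\abs I$.
\item We have $\sum_a\lambda_a\bar x_a=x$, $\norm{\bar x_a-x}\le4\tau$ and $\norm{u_a-u_b}\le2$.
Suppose also that $H=H_1\times H_2$, that $q_a$ is the sum of a function $q_{a,1}$ on $H_1$ and a function on $H_2$, and that $\norm{\nabla q_{a,1}-\nabla q_{b,1}}\le s$ everywhere.
Then the $H_1$-component of $\bar x_a-x$ has norm at most $4\tau s$.
\item Let $b\in J\subset I$, and let $\Phi_J$ be defined by the subfamily indexed by $J$.
If $q_a(x)\le q_b(x)-1/200$ for all $a\notin J$, then $0\le\Phi(x)-\Phi_J(x)\le\abs Ie^{-\beta/400}$.
\item Let $(\tilde q_a)_{a\in I}$ be admissible too, and let $\Phi_t,\lambda_a^t,\bar x_a^t$ correspond to $(1-t)q_a+t\tilde q_a$, $0\le t\le1$.
Then $\frac d{dt}\Phi_t(x)=\sum_a\lambda_a^t(\tilde q_a-q_a)(\bar x_a^t)$.
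\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ The lower bound holds because $\E U_a\ge q_a(x)$.
For the upper bound, test \eqref{eq:Phi} with $u_a=\nabla q_a(x)$ and with $w$ equal to one of these vectors.
Subtracting $\inner wz$ from every $U_a$ does not change the objective.
By Jensen's inequality, it is then at most $\beta^{-1}\log\sum_a\exp\big(\beta q_a(x)+\beta\tau/2+\beta^2M^{-2}/2\big)$.

$(ii)$ The first identity follows from \eqref{eq:opt} and $\E z=0$.
Gaussian integration by parts gives
\[
\E[\pi_az]=\beta M^{-2}\,\E\Big[\pi_a\sum_b\pi_b(u_a-u_b)\Big].
\]
Let $\Pi$ be the projection onto $H_1$ and let $\Delta=\max_{a,b}\norm{\Pi(u_a-u_b)}$.
Then \eqref{eq:opt} gives $\norm{\Pi(\bar x_a-x)}\le2\tau\Delta$.
Since $\Pi u_a=\nabla q_{a,1}(\Pi\bar x_a)$ and $\nabla q_{a,1}$ is $3$-Lipschitz, we get $\Delta\le s+12\tau\Delta$. Hence $\Delta\le2s$.
The remaining claims are the case $H_1=H$, $s=1$.

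$(iii)$ Clearly $\Phi_J\le\Phi$. Take the minimizer for $J$ and extend it by $u_a=\nabla q_a(x)$ for $a\notin J$.
By $(ii)$ applied to $J$, each new $u_a$ is within $1+12\tau\le2$ of every old one, and hence of $w$.
Thus $U_a-U_b\le-1/200+2\tau+\inner{u_a-u_b}z$ for $a\notin J$.
Using $\log(1+t)\le t$, we obtain
\[
\Phi(x)-\Phi_J(x)\le\sum_{a\notin J}\E e^{\beta(U_a-U_b)}\le\abs I\,e^{-\beta(1/200-4\tau)}\le\abs I\,e^{-\beta/400}.
\]

$(iv)$ The intermediate families are admissible. Apply the envelope formula first to $\varphi_a$ and then to \eqref{eq:Phi}.
\end{proof}

The next lemma is the main estimate.
It holds because the first condition in \eqref{eq:opt} makes the effect of moving a tangent plane a \emph{centered} linear function of the noise, conditionally on the index. Theorem~\ref{thm:BL} then shows that this effect is small.

\begin{lemma}\label{lem:smooth}
Let $\delta>0$. If $n$ is large in terms of $k,\varepsilon,\delta$, then every admissible family satisfies $\norm{D^j\Phi}\le n^\delta M^{j-2}$ on $H$ for $2\le j\le k$.
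\end{lemma}

\begin{proof}
Put $y=x-\tau w$, $Y=y+z$ and $\psi_a=\varphi_a+\frac\tau2\norm\cdot^2$.
We regard $Y$ as the variable of integration. Its density is $\gamma\propto\exp(-M^2\norm{Y-y}^2/2)$. Set
\[
V_a=\inner{u_a}Y+\psi_a(u_a),\qquad\zeta_a=Y+\nabla\psi_a(u_a).
\]
The difference $U_a-V_a$ does not depend on $a$, so $\pi_a=e^{\beta V_a}/\sum_be^{\beta V_b}$.
The first condition in \eqref{eq:opt} becomes
\begin{equation}\label{eq:center}
\int\gamma\pi_a\zeta_a\,dY=0 .
\end{equation}

Let $x$ move along a line with unit velocity $v$. Primes and superscripts $(i)$ denote derivatives along this line at fixed $Y$. Then
\begin{equation}\label{eq:first}
V_a'=\inner{u_a'}{\zeta_a},\qquad
\frac{\pi_a'}{\pi_a}=\beta\Big(V_a'-\sum_b\pi_bV_b'\Big),\qquad
\frac{\gamma'}\gamma=M^2\inner{Y-y}{y'} .
\end{equation}
Differentiate $w=\sum_a\int\gamma\pi_au_a\,dY$, and integrate the term containing $\gamma'=-\inner{\nabla_Y\gamma}{y'}$ by parts.
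For every fixed vector $\xi$, this gives
\begin{equation}\label{eq:w}
\inner{w'}\xi=\sum_{a,b}\int\gamma\pi_a\pi_b\Big(\inner{u_a'}\xi+\frac\beta2\inner{u_a-u_b}\xi\,T\Big)dY,
\end{equation}
where $T=\inner{u_a-u_b}{y'}+V_a'-V_b'$.

Fix a point of the line. Draw $Y$ with density $\gamma$ and, given $Y$, draw $a$ and $b$ independently with probabilities $(\pi_a)$.
The function $\log\pi_a$ is concave in $Y$, so Theorem~\ref{thm:BL} applies to the law of $Y$ given $a$.
By \eqref{eq:center}, $\zeta_a=Y-\E[Y\mid a]$.
Hence, for any vectors $\xi_a$ not depending on $Y$ and any scalar random variable $W$, \eqref{eq:subg} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cond}
\norm{\inner{\xi_a}{\zeta_a}}_{L^p}\le c_pM^{-1}\norm{\xi_a}_{L^p},\qquad
\norm{\E[W\zeta_a\mid a]}\le M^{-1}\E[W^2\mid a]^{1/2}.
\end{equation}

For a scalar or vector $W$, random or not, write $W=O_*(Q)$ if the following holds: for all $p\in[2,\infty)$ and $\eta>0$, we have $\norm W_{L^p}\le n^\eta Q$ once $n$ is large in terms of $k,\varepsilon,p,\eta$.
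By H\"older's inequality, such bounds can be multiplied. They are also preserved by conditional expectations.
We prove by induction on $j=1,\dots,k-1$ that
\begin{equation}\label{eq:ind}
u_a^{(j)},\qquad y^{(j)},\qquad\sqrt\beta\,\norm{\inner{u_a-u_b}{y^{(j)}}}_{L^2}\qquad\text{are all }O_*(M^{j-1}).
\end{equation}
Since $\nabla\Phi=w=(x-y)/\tau$, the lemma then follows by polarization.
Assume \eqref{eq:ind} for the orders $1,\dots,j-1$; for $j=1$ this assumes nothing.
Let $\xi$ be the value of $y^{(j)}$ at our point.
The induction step has three parts:
\begin{enumerate}[(1)]
\item isolating the terms of highest order,
\item bounding $u_a^{(j)}$ in terms of $\xi$, and
\item bounding $\xi$.
\end{enumerate}

\paragraph{(1) Terms of highest order.}
Let $1\le i<j$. The vector $\zeta_a^{(i)}=(\nabla\psi_a(u_a))^{(i)}$ does not depend on $Y$, and it is $O_*(M^{i-1})$ by \eqref{eq:phi} and the chain rule.
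Differentiating \eqref{eq:first}, and using \eqref{eq:cond} and $\beta\le M^2$, we obtain in turn
\begin{equation}\label{eq:low}
V_a^{(i)}=O_*(M^{i-2}),\qquad\pi_a^{(i)}/\pi_a=O_*(M^i),\qquad\gamma^{(i)}/\gamma=O_*(M^i).
\end{equation}
Here an average with weights $\pi_b$ is a conditional expectation given $Y$.
At order $j$, the same estimates apply to every term that contains neither $u_a^{(j)}$ nor $\xi$.
With $\theta_a=\inner{u_a^{(j)}}{\zeta_a}$, this gives
\begin{equation}\label{eq:top}
\begin{gathered}
\zeta_a^{(j)}=D^2\psi_a(u_a)u_a^{(j)}+O_*(M^{j-1}),\qquad V_a^{(j)}=\theta_a+O_*(M^{j-2}),\\
\kappa\coloneqq\frac{(\gamma\pi_a)^{(j)}}{\gamma\pi_a}=M^2\inner z\xi+\beta\big(\theta_a-\E[\theta_a\mid Y]\big)+O_*(M^j).
\end{gathered}
\end{equation}

\paragraph{(2) Bounding $u_a^{(j)}$.}
Differentiate \eqref{eq:center} $j$ times and divide by $\lambda_a$. By part (1),
\[
D^2\psi_a(u_a)u_a^{(j)}=-\E[\kappa\zeta_a\mid a]+O_*(M^{j-1}).
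\]
For $p\ge2$, it follows from \eqref{eq:phi}, \eqref{eq:cond} and \eqref{eq:top} that
\begin{align*}
\norm{u_a^{(j)}}_{L^p}&\le3M^{-1}\norm\kappa_{L^p}+O_*(M^{j-1})\\
&\le3c_p\norm\xi+6c_p\beta M^{-2}\norm{u_a^{(j)}}_{L^p}+O_*(M^{j-1}).
\end{align*}
The left side is finite because $I$ is finite. Since $\beta M^{-2}\to0$, for large $n$ we obtain
\begin{equation}\label{eq:u}
\norm{u_a^{(j)}}_{L^p}\le6c_p\norm\xi+O_*(M^{j-1}).
\end{equation}

\paragraph{(3) Bounding $\xi$.}
Put $A=\norm\xi$ and $B=\sqrt\beta\,\norm{\inner{u_a-u_b}\xi}_{L^2}$.
For $0\le i<j$, let $\omega_i=(\gamma\pi_a\pi_b)^{(i)}/(\gamma\pi_a\pi_b)$, which is $O_*(M^i)$ by \eqref{eq:low}.
Since $\sqrt\beta\le M$, the induction hypothesis gives
\begin{equation}\label{eq:f1}
\sqrt\beta\,\norm{\inner{(u_a-u_b)^{(i)}}\xi}_{L^2}\le(A+B)\,O_*(M^i)\qquad(0\le i<j).
\end{equation}
For $0\le l<j-1$, we have $T^{(l)}=W+O_*(M^{l-1})$ with $W=\inner{u_a-u_b}{y^{(l+1)}}$.
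The induction hypothesis and Lemma~\ref{lem:basic}$(ii)$ give $\norm W_{L^2}=O_*(\beta^{-1/2}M^l)$ and $\norm W_{L^\infty}=O_*(M^l)$.
Taking $p$ arbitrarily large in H\"older's inequality
$\norm{\omega_iW}_{L^2}\le\norm{\omega_i}_{L^p}\norm W_{L^2}^{1-2/p}\norm W_{L^\infty}^{2/p}$, we find
\begin{equation}\label{eq:f2}
\sqrt\beta\,\norm{\omega_iT^{(l)}}_{L^2}=O_*(M^{i+l})\qquad(0\le i<j,\ 0\le l<j-1).
\end{equation}

Now differentiate \eqref{eq:w} $j-1$ times, keeping $\xi$ fixed.
Consider the terms in which the derivatives do not all fall on $u_a'$, and do not all fall on $T$.
By the induction hypothesis, \eqref{eq:f1}, \eqref{eq:f2} and the Cauchy--Schwarz inequality, each of them is $(A+B)O_*(M^{j-1})$. Therefore
\[
\inner{w^{(j)}}\xi=\E\inner{u_a^{(j)}}\xi+\frac\beta2\E\big[\inner{u_a-u_b}\xi\,T^{(j-1)}\big]+(A+B)\,O_*(M^{j-1}).
\]
By \eqref{eq:top}, $T^{(j-1)}=\inner{u_a-u_b}\xi+\theta_a-\theta_b+O_*(M^{j-2})$.
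By \eqref{eq:cond}, $\sqrt\beta\norm{\theta_a}_{L^2}\le\norm{u_a^{(j)}}_{L^2}$.
Finally, $\tau w^{(j)}$ equals $v-\xi$ if $j=1$ and $-\xi$ if $j\ge2$. Hence
\begin{align*}
A^2+\frac\tau2B^2&\le\tau(A+B)\norm{u_a^{(j)}}_{L^2}+(A+B)\,O_*(M^{j-1})\\
&\le6\tau A(A+B)+(A+B)\,O_*(M^{j-1})&&\text{(by \eqref{eq:u})}\\
&\le42\tau A^2+\frac\tau4B^2+(A+B)\,O_*(M^{j-1}).
\end{align*}
Thus $A+B=O_*(M^{j-1})$. Together with \eqref{eq:u}, this proves \eqref{eq:ind}.
\end{proof}

\subsection*{Gluing at one scale}

In this part, $X$ is a Euclidean space and $E\subset X$ is finite, of doubling dimension at most $n$. Balls $B(a,r)$ are open.
An \emph{$s$-net} is a maximal subset of $E$ whose points are at least $s$ apart.
For $t\ge1$, a subset of an $s$-net of diameter at most $ts$ has at most $(2t)^n$ points.
For a function $g$ on an open set $\Omega$, put
\[
\norm g_{\Omega,r}=\max_{0\le j\le k}\ \sup_{\Omega}\ \frac{\norm{D^jg}}{r^{k-j}M^{(j-2)_+}} .
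\]
Because $(i-2)_++(j-2)_+\le(i+j-2)_+$, the Leibniz rule gives
\begin{equation}\label{eq:leib}
\norm{gh}_{\Omega,r}\le Cr^k\norm g_{\Omega,r}\norm h_{\Omega,r}.
\end{equation}
At scale $r$ we need only a weak form of \eqref{eq:W}, namely
\begin{equation}\label{eq:Wr}
\norm{D^j(P_a-P_b)(a)}\le(r+\norm{a-b})^{k-j}\qquad\forall a,b\in E,\ 0\le j<k .
\end{equation}
This condition persists when $r$ increases. It implies $\norm{P_a-P_b}_{B(a,r),r}\le C$ whenever $\norm{a-b}\le2r$.

An \emph{$(r,K,\alpha)$-patchwork} is a family of functions $f_a\in C^\infty(B(a,r))$, $a\in E$, such that
\[
\norm{f_a-P_a}_{B(a,r),r}\le K,\qquad\abs{f_a-f_b}\le\alpha r^k\ \text{ on }B(a,r)\cap B(b,r).
\]
The Hessians of the $P_a$ need not have a common bound, so we can apply $\Phi$ only locally, after subtracting a nearby polynomial.
The result depends on which polynomial is subtracted.
The next lemma shows that this dependence is much smaller than the original disagreement.

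\begin{lemma}\label{lem:step}
Let $\delta>0$ and let $n$ be large in terms of $k,\varepsilon,\delta$.
Assume \eqref{eq:Wr}, and suppose that an $(r,K,\alpha)$-patchwork exists with $K\ge1$.
Then there is an $(r/1000,\ n^\delta K,\ C(\alpha/K+Ke^{-n}))$-patchwork.
\end{lemma}

\begin{proof}
By scaling, let $r=1$. Fix a $10^{-3}$-net $\cN$. For $c\in E$, put $I_c=\cN\cap B(c,1/10)$, so that $1\le\abs{I_c}\le400^n$.
Let $\chi_c\colon X\to[0,1]$ be a fixed smooth function of $\norm{x-c}^2$ that equals $1$ on $B(c,1/2)$ and $0$ outside $B(c,3/4)$.
For $a\in I_c$ and $x,x'\in X$, define
\[
h_a^c=\frac{\chi_c\,(f_a-P_c)}{C_1K},\qquad q_a^c(x,x')=h_a^c(x)-\norm x^2-\norm{x'-a}^2 .
\]
Here $h_a^c$ is extended by zero. By \eqref{eq:leib}, we can choose the constant $C_1\ge1$ so that $\norm{h_a^c}_{X,1}\le10^{-3}$.
The family $(q_a^c)_{a\in I_c}$ is then admissible on $X\times X$.
Let $\Phi^c$ be its smooth maximum \eqref{eq:Phi}, and set
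\[
\tilde f_c(x)=P_c(x)+C_1K\big(\Phi^c(x,x)+\norm x^2\big).
\]
By Lemma~\ref{lem:basic}$(i)$, the expression in parentheses is bounded by $C$ on $B(c,1)$.
Lemma~\ref{lem:smooth}, applied with $\delta/2$, bounds its derivatives of orders $2,\dots,k$. Taylor's formula then bounds its gradient on $B(c,1/2)$ by $Cn^{\delta/2}$.
For large $n$, this gives the first condition of the new patchwork.

Now let $x\in B(c,10^{-3})\cap B(c',10^{-3})$ and $J=I_c\cap I_{c'}$.
There is $b\in J$ with $\norm{x-b}<0.002$, while every $a\in I_c\setminus J$ has $\norm{x-a}>0.099$.
For such $a$,
\[
q_b^c(x,x)-q_a^c(x,x)\ge0.099^2-0.002^2-0.002\ge1/200 .
\]
Lemma~\ref{lem:basic}$(iii)$ gives $\abs{\Phi^c(x,x)-\Phi^c_J(x,x)}\le400^ne^{-\beta/400}\le e^{-n}$. The same holds for $c'$.

It remains to compare $\Phi_J^c$ with $\Phi_J^{c'}$.
For $a,b\in J$, the function $h_a^c-h_b^c$ is bounded by $\alpha/K$ on $X$, and its Hessian is bounded by $1/2$.
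Landau's inequality $\sup\norm{\nabla h}^2\le2\sup\abs h\,\sup\norm{D^2h}$ bounds its gradient by $\sqrt{\alpha/K}$.
This also holds for $c'$, and therefore along the segment between the two families.

Apply Lemma~\ref{lem:basic}$(ii)$ along this segment at the point $(x,x)$, and let $y_a^t$ be the first components of the points of tangency. We obtain
\[
\sum_a\lambda_a^ty_a^t=x,\qquad\norm{y_a^t-x}\le4\tau\min\{1,\sqrt{\alpha/K}\}.
\]
Both cutoffs equal $1$ at $y_a^t$. At that point, therefore, $C_1K(h_a^{c'}-h_a^c)$ equals $R\coloneqq P_c-P_{c'}$.
By Lemma~\ref{lem:basic}$(iv)$,
\[
C_1K\big(\Phi_J^{c'}-\Phi_J^c\big)(x,x)=\int_0^1\sum_a\lambda_a^tR(y_a^t)\,dt .
\]
Expand $R$ around $x$. The linear terms cancel, and $\norm{D^2R}\le C$ on $B(c,1)$.
So the right side differs from $R(x)$ by at most $C\alpha/K$.
Hence $\abs{\tilde f_{c'}(x)-\tilde f_c(x)}\le C(\alpha/K+Ke^{-n})$.
\end{proof}

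After boundedly many applications of this lemma, the pieces agree so well that a crude partition of unity joins them.

\begin{lemma}\label{lem:scale}
Let $n$ be large and assume \eqref{eq:Wr}.
Then there is a $C^k$ function $F$ on $\bigcup_{a\in E}B(a,r)$ with $\norm{F-P_a}_{B(a,r),r}\le Cn^{2\varepsilon}$ for all $a\in E$.
\end{lemma}

\begin{proof}
By scaling, let $r=1/10$. Put $m=\lceil3k^2/\varepsilon\rceil$ and $K=n^{2\varepsilon}$.
The polynomials $P_a$ form a $(1000^m,n^\varepsilon,C)$-patchwork.
Apply Lemma~\ref{lem:step} $m$ times with $\delta=\varepsilon/m$. This gives a $(1,K,\alpha)$-patchwork $(f_a)$ with
\[
\alpha\le C(n^{-\varepsilon m}+Ke^{-n})\le n^{-2k^2}.
\]
Suppose that $\norm{x-a}\le1/2$ and $\norm{x-c}\le1/2$, and let $g=f_a-f_c$.
For $j<k$ and $0<t<1/2$, Taylor's formula on the segments through $x$ gives
\[
\norm{D^jg(x)}\le C\Big(t^{-j}\sup_{B(x,1/2)}\abs g+t^{k-j}\sup_{B(x,1/2)}\norm{D^kg}\Big).
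\]
Taking $t=n^{-2k}$ and recalling that $M\le n$, we get
\begin{equation}\label{eq:tiny}
\norm{D^j(f_a-f_c)(x)}\le CKn^{-k}\qquad(0\le j<k).
\end{equation}

For $a$ in a $10^{-2}$-net, put $\sigma_a(x)=(1-4\norm{x-a}^2)_+^n$, and let $\sigma=\sum_a\sigma_a$.
If $\dist(x,E)<1/10$, then $\sigma(x)\ge2^{-n}$, and at most $200^n$ terms are nonzero at $x$.
By H\"older's inequality, for $j\le k$,
\[
\sum_a\norm{D^j\sigma_a}\le Cn^j\sum_a\sigma_a^{1-j/n}\le Cn^j\,200^j\sigma^{1-j/n}\le Cn^j\sigma .
\]
Thus $\sum_a\norm{D^j(\sigma_a/\sigma)}\le Cn^j$. Define $F=\sum_a(\sigma_a/\sigma)f_a$. On $B(c,1/10)$,
\[
F-P_c=(f_c-P_c)+\sum_a\frac{\sigma_a}\sigma(f_a-f_c).
\]
Differentiate the sum at most $k$ times.
The terms in which $k$ derivatives fall on $f_a-f_c$ total at most $2KM^{k-2}$.
All other terms total at most $CK$ by \eqref{eq:tiny}.
\end{proof}

To pass from one scale to the next we need cutoff functions.

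\begin{lemma}\label{lem:cutoff}
Let $n$ be large and $r>0$.
There is $\chi\in C^\infty(X)$ with $\norm\chi_{X,r}\le Cr^{-k}$ such that $\chi(x)=1$ if $\dist(x,E)\le r/16$ and $\chi(x)=0$ if $\dist(x,E)\ge r/2$.
\end{lemma}

\begin{proof}
Let $r=1$, fix a $10^{-2}$-net $\cN$, and let $z$ be a centered Gaussian vector in $X$ with covariance $M^{-2}\Id$. Put
\[
g(x)=\sup_y\min_{a\in\cN}\big(\norm{y-a}^2-2\norm{x-y}^2\big),\qquad\rho(x)=\E\big[g(x+z)-2\norm z^2\big].
\]
The function $g+2\norm\cdot^2$ is a supremum of affine functions, so it is convex.
The function $g-2\norm\cdot^2$ is concave, since it is the supremum over $y$ of the jointly concave function $\min_a(\norm a^2-2\inner ya-\norm{y-2x}^2)$.
By the Baillon--Haddad argument of \cite[Lemma 2]{BDLLM}, $\nabla g$ is $4$-Lipschitz.
Placing the remaining derivatives on the Gaussian density gives $\norm{D^j\rho}\le CM^{j-2}$ for $2\le j\le k$.

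Replacing $y$ by $y+2z$ shows that
\[
g(x+z)-2\norm z^2=\sup_y\min_a\big(\norm{y-a}^2-2\norm{x-y}^2+4\inner z{x-a}\big).
\]
Let $b\in\cN$ be nearest to $x$. The choice $a=b$ gives $\rho(x)\le2\norm{x-b}^2$.
For a lower bound, choose $y=x$ and use $\norm{x-a}^2\ge\frac12\norm{x-b}^2+\frac18\norm{a-b}^2$.
With $t=M^2/128$, Jensen's inequality gives
\[
\tfrac12\norm{x-b}^2-\rho(x)\le\E\max_a\Big(4\inner z{a-b}-\tfrac18\norm{a-b}^2\Big)\le\frac1t\log\sum_{a\in\cN}e^{-t\norm{a-b}^2/16}.
\]
The sum is at most $1+\sum_{i\ge1}(4i+4)^ne^{-ti^2/160000}$. This is at most $2$ for large $n$, because $t/n\to\infty$.
Hence $\rho(x)\ge\frac12\norm{x-b}^2-1/100$.

It follows that $\rho\le1/50$ where $\dist(\cdot,E)\le1/16$, and $\rho\ge1/10$ where $\dist(\cdot,E)\ge1/2$.
Since $\rho\ge-1$ and $\norm{D^2\rho}\le4$, we also have $\norm{\nabla\rho}^2\le8(\rho+1)$.
Let $\chi$ be the composition of $\rho$ with a fixed smooth function that equals $1$ on $(-\infty,1/50]$ and $0$ on $[1/10,\infty)$.
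The chain rule gives the required bounds.
\end{proof}

\subsection*{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:whitney}]
We may assume that $L=1$.

\paragraph{(1) Finite sets in finite dimension.}
Put $r_i=16^{-i}$. Choose $i_0<i_1$ so that $r_{i_0}\ge\operatorname{diam}E$ and the balls $B(a,r_{i_1})$, $a\in E$, are disjoint.
Let $F_{i_0}=P_{a_0}$ on $X$ for some $a_0\in E$, and let $F_{i_1}=P_a$ on $B(a,r_{i_1})$.
For $i_0<i<i_1$, let $F_i$ be given by Lemma~\ref{lem:scale} with $r=r_i$.
In all cases, $\norm{F_i-P_a}_{B(a,r_i),r_i}\le Cn^{2\varepsilon}$.
Let $\chi_i$ be given by Lemma~\ref{lem:cutoff} with $r=r_i$, and define
\[
f=F_{i_0}+\sum_{i_0<i\le i_1}\chi_i(F_i-F_{i-1}).
\]
Each summand extends by zero to a $C^k$ function on $X$, and $f=P_a$ near each $a\in E$.

Outside the supports of the $\chi_i$ we have $D^kf=0$.
For any other point $x$, let $i$ be the largest index with $x\in\operatorname{supp}\chi_i$, and choose $a\in E$ with $\norm{x-a}\le r_i/2$.
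Near $x$, the earlier cutoffs equal $1$ and the later ones vanish, so
\begin{equation}\label{eq:local}
f=(1-\chi_i)F_{i-1}+\chi_iF_i .
\end{equation}
Subtracting $P_a$ and using \eqref{eq:leib}, we get $\norm{D^kf(x)}\le Cn^{2\varepsilon}M^{k-2}\le Cn^{(k-2)/2+k\varepsilon}$.
Since $\varepsilon$ is arbitrary, this is the asserted bound.

\paragraph{(2) The general case.}
Fix $a_0\in E$. Consider the directed set of pairs $(E_0,V)$, where $E_0\subset E$ is finite and contains $a_0$, and $V\supset E_0$ is a finite-dimensional subspace.
Apply part (1) in $V$ and compose the result with the orthogonal projection onto $V$.
The resulting functions have a common bound on the $k$th derivative, and their derivatives of lower order are uniformly bounded at $a_0$.
Take the limits of the numbers $D^jf(x)[v_1,\dots,v_j]$, $j<k$, along an ultrafilter containing all tails.
The Taylor inequalities and the Lipschitz bound pass to the limit.
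Hence the limiting forms are the Fr\'echet derivatives of the limiting function, which has the required properties.

\paragraph{(3) The lower bound.}
We use Lindeberg's replacement argument.
Let $\mu_0$ and $\mu_1$ be the binomial distribution with parameters $k$ and $1/2$, conditioned to be even and odd, respectively.
Their moments of order less than $k$ agree, since $\sum_i(-1)^i\binom kii^j=0$ for $j<k$.
Let $E_0,E_1\subset\R^m$ be the supports of $\mu_0^{\otimes m}$ and $\mu_1^{\otimes m}$, where $m=\lfloor n/\log_2(k+1)\rfloor$.
Together they have at most $2^n$ points, and the distance between them is at least $\sqrt m$.
Thus the constants $P_a=0$ on $E_0$ and $P_a=m^{k/2}$ on $E_1$ satisfy \eqref{eq:W}.

Suppose that $f$ takes these values and that $D^{k-1}f$ is $\Lambda$-Lipschitz.
In a product measure, replace $\mu_0$ by $\mu_1$ in one coordinate.
By Taylor's formula in that coordinate, the integral of $f$ changes by at most $2\Lambda k^k/k!$.
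After $m$ replacements we obtain $m^{k/2}\le2m\Lambda k^k/k!$. Hence $\Lambda\ge c_kn^{(k-2)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that the family \eqref{eq:new} holds if and only if there are symmetric matrices $H_i$ with
\begin{equation}\label{eq:sdp}
\norm{g_j-g_i-H_id_{ij}}\le\frac L2\norm{d_{ij}}^2,\qquad
\norm{H_j-H_i}\le L\norm{d_{ij}},\qquad\norm{H_i}\le\ell .
\end{equation}
Consider arrays $(e_{ij},B_{ij},B_i)$ of vectors and symmetric matrices, with norm
\[
\max_{i\ne j}\Big\{\frac{2\norm{e_{ij}}}{L\norm{d_{ij}}^2},\ \frac{\norm{B_{ij}}}{L\norm{d_{ij}}},\ \frac{\norm{B_i}}\ell\Big\}.
\]
System \eqref{eq:sdp} is feasible exactly when $(g_j-g_i,0,0)$ is within distance $1$ of the subspace of arrays $(H_id_{ij},H_j-H_i,-H_i)$.
The annihilator of this subspace consists of the arrays $(v_{ij},S_{ij},R_i)$ with $R_i$ as in the theorem, and the right side of \eqref{eq:new} is the dual norm.
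So the equivalence follows from the Hahn--Banach theorem.
If $\ell=\infty$, we omit the third component, and the annihilator is given by $R_i=0$.

If $(i)$ holds, then $H_i=\nabla^2f(x_i)$ satisfies \eqref{eq:sdp}, and \eqref{eq:two} follows from the error bounds for the trapezoidal rule. This proves $(ii)$.

Assume $(ii)$ and choose $H_i$ as in \eqref{eq:sdp}. For $a=x_i$, put
\[
Q_a(x)=f_i+\inner{g_i}{x-a},\qquad P_a(x)=Q_a(x)+\tfrac12\inner{H_i(x-a)}{x-a}.
\]
Then
\[
f_j-P_{x_i}(x_j)=\big(f_j-f_i-\tfrac12\inner{g_i+g_j}{d_{ij}}\big)+\tfrac12\inner{g_j-g_i-H_id_{ij}}{d_{ij}},
\]
which is at most $\frac L3\norm{d_{ij}}^3$ in absolute value.
Together with \eqref{eq:sdp}, this gives \eqref{eq:W} with $k=3$.
If $\ell=\infty$, Theorem~\ref{thm:whitney} with $n=\lceil\log_2N\rceil$ provides the interpolant.

If $\ell<\infty$, we modify part (1) of its proof. For $r>0$, let $L_r=\min\{L,\ell/r\}$.
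Let $P_a^r=P_a$ if $r<\ell/L$, and $P_a^r=Q_a$ otherwise.
By \eqref{eq:two}, $\abs{(Q_a-Q_b)(a)}\le\ell\norm{a-b}^2$ and $\norm{\nabla Q_a-\nabla Q_b}\le\ell\norm{a-b}$.
Hence the polynomials $P_a^r/L_r$ satisfy \eqref{eq:Wr} for every $r$.
Construct the function $F_i$ at scale $r=r_i$ from the family $(P_a^r)$, so that $\norm{F_i-P_a^r}_{B(a,r),r}\le Cn^{2\varepsilon}L_r$.
We also have $\norm{P_a^r-P_a^{16r}}_{B(a,r),r}\le CL_r$, because $\norm{D^2P_a}\le\ell$ and the two polynomials differ only if $r<\ell/L\le16r$.
Subtracting $P_a^r$ in \eqref{eq:local} and using \eqref{eq:leib} now gives
\[
\norm{D^2f}\le\ell+Cn^{2\varepsilon}L_rr\le Cn^{2\varepsilon}\ell,\qquad
\norm{D^3f}\le Cn^{2\varepsilon}ML_r\le Cn^{1/2+3\varepsilon}L .
\]
Outside the supports of the cutoffs, $f$ equals $P_{a_0}$ or $Q_{a_0}$, so the same bounds hold there.
Since $\varepsilon$ is arbitrary, this proves the converse implication.

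Finally, take the example of part (3) with $k=3$ and $g_i=0$.
It satisfies $(ii)$ with $\ell=\infty$ and $L=12$, while the Hessian of every interpolant has Lipschitz constant at least $c\sqrt{\log N}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slices}]
Let $N=2m+1$. By Kashin's theorem \cite{Kashin}, there are an absolute constant $C_0$ and an $m$-dimensional subspace $W\subset\R^{2m}$ such that $\norm u\le C_0m^{-1/2}\sum_i\abs{u_i}$ for all $u\in W$.
Let $\Pi$ be the orthogonal projection onto $W^\perp$, and let $e_1,\dots,e_{2m}$ be the standard basis. Put
\[
x_0=g_0=0,\qquad x_i=\Pi e_i,\qquad g_i=\sqrt m\,(\Id-\Pi)e_i\qquad(1\le i\le2m),
\]
and let all $f_i$ be zero. Then $(i)$ holds, because every $g_i$ is orthogonal to every $x_j$.

If $u=e_i$ or $u=e_i-e_j$ with $i\ne j$, then
\[
1\le\norm{\Pi u}+\norm{u-\Pi u}\le\norm{\Pi u}+C_0m^{-1/2}\big(2+\sqrt{2m}\,\norm{\Pi u}\big).
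\]
So, for large $m$, the points $x_0,\dots,x_{2m}$ are separated by a positive absolute constant.

Let $y$ be a unit vector. The vector $t=(\inner y{g_i})_{i=1}^{2m}$ has norm at most $\sqrt m$.
Hence $\inner tu\le C_0\sum_i\abs{u_i}$ for all $u\in W$.
By duality, there is $h\in W^\perp$ with $\abs{t_i-h_i}\le C_0$ for all $i$. Note that $h_i=\inner h{x_i}$.
Adding disjointly supported radial bumps to $\inner h\cdot$ gives an interpolant of the slice whose gradient is $C_2$-Lipschitz, with $C_2$ absolute.

If $F$ is as in $(iii)$, then $\norm{g_i-F'(0)x_i}\le L/2$ for all $i$. Summing the squares gives, in the Frobenius norm,
\[
\frac{mL^2}2\ge\norm{\sqrt m\,(\Id-\Pi)-F'(0)\Pi}_{\mathrm F}^2\ge m\norm{\Id-\Pi}_{\mathrm F}^2=m^2 .
\]
Dividing all $g_i$ by $C_2$ finishes the proof.
\end{proof}

\section{Final remarks}

In the example that shows the optimality in Theorem~\ref{thm:main}, any $s\ge2$ of the points can be interpolated with constant $C_\varepsilon(\log s)^{1/2+\varepsilon}$, by the same theorem.
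So adding further valid inequalities, each involving a bounded number of points, cannot remove the loss $\sqrt{\log N}$.

Theorem~\ref{thm:whitney} also covers maps between Hilbert spaces.
Suppose that values $F_a$ and derivatives $A_a$ at $N$ points satisfy $\norm{F_b-F_a-A_a(b-a)}\le L\norm{a-b}^2$ and $\norm{A_a-A_b}\le L\norm{a-b}$.
Extend the polynomials $(x,y)\mapsto\inner y{F_a+A_a(x-a)}$ from the points $(a,0)$ to a function $f$.
Then $F=\nabla_yf(\cdot,0)$ interpolates the data, and its derivative is Lipschitz with constant $C_\varepsilon(\log N)^{1/2+\varepsilon}L$.

We have determined the exponent but not the exact order: we do not know whether $\varepsilon$ can be taken to be zero in Theorems~\ref{thm:main} and~\ref{thm:whitney}.
The construction also need not preserve convexity or a prescribed lower bound on the function. Both properties would be useful in performance estimation.

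\end{document}
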